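\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}{Assumption}
\newtheorem*{cond}{Condition C}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Coupling Proof of Convergence for Learning\\ SBM Graphon Games with Re-Sampling}
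\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Graphon Game with Re-Sampling (GGR-S), finitely many agents interact through a network that is drawn afresh from a Stochastic Block Model (SBM) at every step. Huo, Peralta, Guo, Xie and Minca showed that a single trajectory of length $\tilde\cO(\epsilon^{-2})$ suffices to learn the mean-field equilibrium policy to accuracy $\epsilon+\cO(1/\sqrt{\min_k N_k})$, where the $N_k$ are the population sizes. We give a short, self-contained proof for the same algorithm and step sizes. Each agent is coupled with a stationary Markov chain, and these chains are mutually independent. One scalar recursion for the probability of disagreement then replaces the whole analysis of the finite-agent dynamics. We also correct one factor in the closed-form contraction constant that accompanies the theorem.
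\end{abstract}

\section{Introduction}

\paragraph{Motivating Example} During a flu season, a commuter decides each morning whether to wear a mask. She meets different people every day, and the health of her town keeps changing, partly because of her own choices. She nevertheless learns from her experience as if it came from a fixed environment. \emph{Why does this work?} Give every resident an imaginary twin who does live in the fixed environment. The twins are independent, so together they reproduce that environment almost exactly. If most residents agree with their twins today, then residents and twins face almost the same conditions, and most pairs can be made to agree tomorrow.

\citet{Huo} model such situations by the GGR-S, whose large-population limit is a Multi-Population Mean-Field Game (MP-MFG). Their algorithm alternates Policy Mirror Ascent (PMA) with the Conditional Temporal Difference (CTD) method of \citet{Kotsalis}, as \citet{Yardim} had done for one fully connected population. These two analyses of PMA-CTD are the closest earlier work, and we know of no shorter one.

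The main result of \citet{Huo} is their Theorem 3.9. Its proof compares the GGR-S with a fully connected finite game, and that game with the mean-field flow. It then transfers reachability between the finite games, proves a mixing theorem for products of time-dependent transition matrices, and bounds the neighbor impact conditionally on one agent's state. These estimates are fed into an imported theorem on stochastic variational inequalities with biased Markovian noise.

Our tools are classical. Coupling particles with independent copies is the standard route to propagation of chaos \citep{Sznitman}; for related long-time results, see \citet{Budhiraja} in discrete time and \citet{LeBris} on graphs. The drift inequality for stationary TD samples is due to \citet{TVR}, and we use it in the stochastic-gradient manner of \citet{Bhandari}. For a fixed Markov chain, \citet{Mitra} gives a short TD analysis and \citet{Samsonov} treat thinned trajectories. Our treatment of the policy update starts from the arguments of \citet{Yardim}. It also uses the span seminorm, which \citet{Akbas} apply to average-reward mean-field games.

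This paper contributes the following. I. \emph{Dynamics}: one coupling (Lemma \ref{lem:couple}) replaces all the comparison, reachability and mixing estimates listed above. II. \emph{Learning}: the coupling matches the whole observed transition with a stationary one, so CTD can be analyzed by expanding a square (Proposition \ref{prop:ctd}). The main theorem (Theorem \ref{thm:main}) follows with no imported convergence result. III. \emph{The contraction hypothesis}: besides proving the theorem under its stated hypothesis, we prove it under the accompanying closed-form criterion. One factor in that formula has to be corrected, as we show by an example.

\section{Multi-Population Mean-Field Game}

We recall the setting of \citet{Huo} and state the deterministic part of the argument.

\paragraph{Notations} The state space $\cS$ and the action space $\cA$ are finite, $\Delta(\cdot)$ is the probability simplex, and $\cZ$ is the set of nonnegative vectors on $\cS$ of mass at most one. A policy is a map $\pi:\cS\to\Delta(\cA)$. For profiles $\bpi=(\pi^k)_{k\in[K]}$ and ensembles $\bmu=(\mu^k)_{k\in[K]}\in\Delta(\cS)^K$, set
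\[
\norm{\bpi-\bpi'}_1=\max_{k,s}\norm{\pi^k(s)-\pi'^k(s)}_1,\qquad
\norm{\bmu-\bmu'}_1=\max_k\norm{\mu^k-\mu'^k}_1 .
\]
For a real vector $y$, let $\rad(y)=\frac12(\max y-\min y)$. This seminorm is at most $\norm y_\infty$ and at most $\frac12\norm y_1$. The regularizer $h:\Delta(\cA)\to[0,\infty)$ is continuous and $\rho$-strongly concave for $\norm\cdot_1$, with maximum $h_{\max}=h(u_{\max})$. The discount factor is $\gamma\in(0,1)$, and $Q_{\max}=(1+h_{\max})/(1-\gamma)$.

\subsection{MP-MFG Model}

The SBM is a symmetric matrix $(p_{kk'})\in(0,1]^{K\times K}$ with largest entry $p_*$. An ensemble $\bmu$ acts on population $k$ through the aggregated impact
\[
z^k=\frac1K\sum_{k'}p_{kk'}\mu^{k'}\in\cZ .
\]
Transitions $P(\cdot|s,a,z)$ and rewards $R(s,a,z)\in[0,1]$ depend on the impact. Given $(\bpi,\bmu)$, the value functions of population $k$ are the unique solution of
\begin{equation}\label{eq:bellman}
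\begin{gathered}
q^k(s,a)=R(s,a,z^k)+\gamma\langle P(\cdot|s,a,z^k),V^k\rangle,\\
Q^k(s,a)=q^k(s,a)+h(\pi^k(s)),\qquad V^k(s)=\langle\pi^k(s),Q^k(s,\cdot)\rangle .
\end{gathered}
\end{equation}
Thus $0\le Q^k\le Q_{\max}$. Let $P_{\pi,z}$ be the stochastic matrix with rows $\sum_a\pi(a|s)P(\cdot|s,a,z)$. The population update is $\Gamma_{pop}(\bmu,\bpi)=(\mu^kP_{\pi^k,z^k})_{k\in[K]}$.

\begin{defn}[MP-MFG NE]
A pair $(\bpi^*,\bmu^*)$ is a Nash Equilibrium (NE) if $\Gamma_{pop}(\bmu^*,\bpi^*)=\bmu^*$ and, with $\bmu^*$ held fixed, each $\pi^{*,k}$ maximizes $V^k(s)$ for every $s$.
\end{defn}

As in the original theorem, an NE is given. We mark its impacts and value functions with a star.

\subsection{Solution to MP-MFG with Inexact Evaluation}

The next two assumptions are in force throughout.

\begin{assump}[Lipschitz Transition and Reward]\label{as:lip}
There are constants $p_\mu,p_s,p_a,r_\mu,r_s,r_a\ge0$ such that, for all states, actions and $z,z'\in\cZ$,
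\begin{align*}
\norm{P(\cdot|s,a,z)-P(\cdot|s',a',z')}_1&\le p_\mu\norm{z-z'}_1+p_s\mathbf 1_{s\ne s'}+p_a\mathbf 1_{a\ne a'},\\
|R(s,a,z)-R(s',a',z')|&\le r_\mu\norm{z-z'}_1+r_s\mathbf 1_{s\ne s'}+r_a\mathbf 1_{a\ne a'}.
\end{align*}
\end{assump}

\begin{assump}[Contractive Population Update]\label{as:pop}
$L_{pop}:=\frac12p_s+p_a+p_\mu<1$.
\end{assump}

We abbreviate
\[
\alpha=\frac{p_s+p_a}2,\qquad \ell=\frac{p_a}{2(1-L_{pop})},\qquad v=\frac{r_s}{2-\gamma p_s},\qquad L_h=r_a+\gamma p_av .
\]
The following two lemmas appear in \citet{Yardim} and \citet{Huo}. We include their short proofs.

\begin{lem}[Population Update]\label{lem:pop}
$\norm{\Gamma_{pop}(\bmu,\bpi)-\Gamma_{pop}(\bmu',\bpi')}_1\le L_{pop}\norm{\bmu-\bmu'}_1+\frac{p_a}2\norm{\bpi-\bpi'}_1$. Hence $\Gamma_{pop}(\cdot,\bpi)$ has a unique fixed point $\bmu_{\bpi}$, and $\norm{\bmu_{\bpi}-\bmu_{\bpi'}}_1\le\ell\norm{\bpi-\bpi'}_1$.
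\end{lem}
\noindent\emph{Proof:} Appendix \ref{app:basic}.

\medskip
Write $z^k_{\bpi}$ and $Q^k_{\bpi}$ for the impact and the $Q$-function at $(\bpi,\bmu_{\bpi})$. With $\cU=\{u\in\Delta(\cA):h(u)\ge h_{\max}-L_h\}$ and a learning rate $\eta>0$, the PMA operators are
\begin{align*}
\Gamma^{pma}_\eta(Q,\pi)(s)&=\argmax_{u\in\cU}\Big\{\langle u,Q(s,\cdot)\rangle+h(u)-\frac1{2\eta}\norm{u-\pi(s)}_2^2\Big\},\\
\Gamma_\eta(\bpi)&=\big(\Gamma^{pma}_\eta(Q^k_{\bpi},\pi^k)\big)_{k\in[K]} .
\end{align*}
Using $q^k$ in place of $Q^k$ gives the same maximizer, since their difference does not depend on the action.

\begin{lem}[The NE is a Fixed Point]\label{lem:ne}
For all $k,s$, the vector $\pi^{*,k}(s)$ maximizes $\langle u,q^{*,k}(s,\cdot)\rangle+h(u)$ over $\Delta(\cA)$ and belongs to $\cU$. Moreover $\rad(V^{*,k})\le v$, $\rad(q^{*,k}(s,\cdot))\le L_h/2$, and $\Gamma_\eta(\bpi^*)=\bpi^*$.
\end{lem}
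\noindent\emph{Proof:} Appendix \ref{app:basic}.

\medskip
The theorem of \citet{Huo} assumes $L_\eta<1$, where $L_\eta$ is introduced in their Section 2.2 as the Lipschitz constant of $\Gamma_\eta$. Their Lemma A.18 offers a closed form for it. We do not use that lemma, and we prove the theorem under either version of the hypothesis.

\begin{cond}
At least one of the following holds.
\begin{itemize}
\item[(a)] $\Gamma_\eta$ is Lipschitz for $\norm\cdot_1$ with a constant $L_\eta<1$.
\item[(b)] $\displaystyle \frac1{|\cA|^{-1}+\eta\rho}+\frac{2\eta\sqrt{|\cA|}}{1+2\eta\rho\sqrt{|\cA|}}\,(L_{q,\pi}+\ell L_{q,\mu})<1$, where
\[
\Lambda=\frac{r_s+r_a+L_h}{1-\gamma\alpha},\qquad
L_{q,\pi}=\frac{\gamma(r_a+\gamma p_a\Lambda/4)}{1-\gamma},\qquad
L_{q,\mu}=\frac{r_\mu+\gamma p_\mu\Lambda/2}{1-\gamma}.
\]
\end{itemize}
\end{cond}

The expression in (b) is their closed form with one change: their $L_{q,\mu}$ has $\gamma^2p_\mu$ where ours has $\gamma p_\mu$. Appendix \ref{app:printed} shows that the uncorrected formula also suffices when $\gamma\ge3/4$, but not for all $\gamma$.

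\begin{prop}[Convergence of Inexact PMA]\label{prop:pma}
Under Condition C there are $\kappa\in(0,1)$ and $C_0$, depending only on the model and $\eta$, with the following property. Let $\pi^k_{m+1}=\Gamma^{pma}_\eta(\hat Q^k_m,\pi^k_m)$ with $0\le\hat Q^k_m\le Q_{\max}$, and put $e_m=\max_k\norm{\hat Q^k_m-Q^k_{\bpi_m}}_\infty$. Then, for all $M\ge1$,
\[
\norm{\bpi_M-\bpi^*}_1\le C_0\Big(\kappa^M+\sum_{m=0}^{M-1}\kappa^{M-1-m}e_m\Big).
\]
\end{prop}
\noindent\emph{Proof:} Appendix \ref{app:pma} under (a), and Appendix \ref{app:closed} under (b).

\section{Learning the Re-Sampled Graphon Game}

\subsection{GGR-S Model}

Population $k$ has $N_k$ agents, and $N_{\min}=\min_kN_k$. Agent $i$ belongs to population $k(i)$ and has weight $w_i=1/(KN_{k(i)})$. The weights sum to one.

\begin{defn}[GGR-S]
At each time $t$, a new simple graph with adjacency matrix $W_t$ is drawn independently of the past. Its edges are independent, and $\{i,j\}$ is present with probability $p_{k(i)k(j)}$. Agent $i$ feels the neighbor impact
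\[
\tilde z^i_t=\sum_jw_jW_t(i,j)\,\delta_{s^j_t}.
\]
Independently across agents, it draws $a^i_t\sim\pi^{k(i)}(s^i_t)$, earns $r^i_t=R(s^i_t,a^i_t,\tilde z^i_t)$, and moves to $s^i_{t+1}\sim P(\cdot|s^i_t,a^i_t,\tilde z^i_t)$. The \emph{fully connected game} is the same process with $W_t(i,j)=p_{k(i)k(j)}$ for all $i,j$.
\end{defn}

\begin{assump}[Non-Degenerate Policies]\label{as:zeta}
For some $\zeta>0$, all entries of $\bpi_0$ are at least $\zeta$, and $\Gamma^{pma}_\eta(Q,\cdot)$ preserves this property whenever $0\le Q\le Q_{\max}$.
\end{assump}

\begin{assump}[Reachability]\label{as:reach}
There are $T_\mix$ and $\delta_\mix>0$ such that the fully connected game satisfies $\Prb(s^i_{T_\mix}=s)\ge\delta_\mix$ for all $i,s$, all initial states, and all profiles with entries at least $\zeta$.
\end{assump}

We have stated the assumptions as \citet{Huo} use them: the Lipschitz bounds apply to neighbor impacts as well as aggregated ones, and the reachability constants are uniform.

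\subsection{Dynamics of GGR-S}

\paragraph{Notations} Put
\[
\tilde L=\tfrac12p_s+p_a+p_*p_\mu<1,\qquad
\sigma=\sqrt{\frac{2|\cS|}{KN_{\min}}},\qquad
\varepsilon_t=\tilde L^t+\frac\sigma{1-\tilde L}.
\]
Fix a profile $\bpi$. A \emph{stationary copy} of an agent of population $k$ is the Markov chain
\[
\bar s_0\sim\mu^k_{\bpi},\qquad\bar a_t\sim\pi^k(\bar s_t),\qquad\bar s_{t+1}\sim P(\cdot|\bar s_t,\bar a_t,z^k_{\bpi}).
\]
Since $\bmu_{\bpi}$ is a fixed point, $\bar s_t\sim\mu^k_{\bpi}$ for every $t$.

\begin{lem}[Stationary Coupling]\label{lem:couple}
Run the GGR-S, or the fully connected game, under $\bpi$ from arbitrary initial states. The game can be coupled with mutually independent stationary copies of its agents so that, for all $i$ and $t\ge0$,
\[
\Prb\big((s^i_t,a^i_t)\ne(\bar s^i_t,\bar a^i_t)\big)\le\varepsilon_t,\qquad
\E\norm{\tilde z^i_t-z^{k(i)}_{\bpi}}_1\le2\varepsilon_t .
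\]
\end{lem}
\noindent\emph{Proof:} Appendix \ref{app:couple}.

\medskip
The step sizes of \citet{Huo} involve the constant\footnote{They write $\max_{k'}p_{kk'}$ in place of $p_*$. The proof is the same for any choice of $k$.}
\[
\delta'_\mix=\frac{\delta_\mix}2-\frac{(1+p_*p_\mu)(2+2p_\mu)+2p_\mu}{1-\tilde L}\sqrt{\frac{2|\cS|}{N_{\min}}},
\]
and the populations are taken large enough that it is positive.

\begin{corollary}[Stationary Mass]\label{cor:mass}
Under Assumption \ref{as:reach}, if all entries of $\bpi$ are at least $\zeta$, then $\mu^k_{\bpi}(s)\ge\delta'_\mix$ for all $k,s$.
\end{corollary}
\noindent\emph{Proof:} Appendix \ref{app:mass}.

\subsection{Sample-Based Learning with Finite Agents}

For an observation $\omega=(s,a,r,s',a')$, the stochastic TD operator is
\[
\tilde F^\pi(Q,\omega)=\big(Q(s,a)-r-h(\pi(s))-\gamma Q(s',a')\big)\mathbf e_{s,a}.
\]
Algorithm \ref{alg} is that of \citet{Huo}, with indices starting at zero. It uses their step sizes
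\begin{equation}\label{eq:steps}
\beta_n=\frac2{\lambda\tau_n},\qquad \tau_n=\frac{4(1+\gamma)^2}{\lambda^2}+n-1,\qquad\lambda=(1-\gamma)\delta'_\mix\zeta .
\end{equation}
Steps within a block are numbered $0,\dots,I_\mix-1$, and the observed transition starts at $T=I_\mix-3$. (The proof applies equally to $T=I_\mix-2$.) The game is never restarted.

\begin{algorithm}[ht]
\caption{GGR-S PMA-CTD Learning \citep{Huo}}\label{alg}
\begin{algorithmic}[1]
\For{$m=0,\dots,M-1$}
\State $\tilde Q^k_0\gets Q_{\max}$ for each $k$.
\For{$n=0,\dots,I_{ctd}-1$}
\State Continue the GGR-S under $\bpi_m$ for a block of $I_\mix$ steps.
\State Record $\omega^k_n=(s^i_T,a^i_T,r^i_T,s^i_{T+1},a^i_{T+1})$ from the first agent $i$ of each population $k$.
\State $\tilde Q^k_{n+1}\gets\tilde Q^k_n-\beta_n\tilde F^{\pi^k_m}(\tilde Q^k_n,\omega^k_n)$ for each $k$.
\EndFor
\State $\pi^k_{m+1}\gets\Gamma^{pma}_\eta(\tilde Q^k_{I_{ctd}},\pi^k_m)$ for each $k$.
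\EndFor
\State \Return $\bpi_M$.
\end{algorithmic}
\end{algorithm}

\begin{prop}[CTD Error]\label{prop:ctd}
Under Assumption \ref{as:reach}, run lines 2--6 from arbitrary states with a profile $\bpi$ whose entries are at least $\zeta$. Then $0\le\tilde Q^k_n\le Q_{\max}$, and for $n\ge1$,
\[
\E\norm{\tilde Q^k_n-Q^k_{\bpi}}_2^2\le\frac{16|\cS||\cA|Q_{\max}^2}{\lambda^2n}+\frac{b^2}{\lambda^2},
\qquad b:=(4Q_{\max}+2r_\mu)\varepsilon_T .
\]
\end{prop}
\noindent\emph{Proof:} Appendix \ref{app:ctd}.

\begin{thm}[GGR-S PMA-CTD Learning; Theorem 3.9 of \citealp{Huo}]\label{thm:main}
Suppose that Assumptions \ref{as:lip}--\ref{as:reach} and Condition C hold, and let $\bpi^*$ be the NE policy profile. There are $\kappa\in(0,1)$ and $C$, independent of the population sizes and the initial states, such that for all $M,I_{ctd}\ge1$ and $I_\mix\ge3$, Algorithm \ref{alg} with step sizes \eqref{eq:steps} satisfies
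\[
\E\norm{\bpi_M-\bpi^*}_1\le C\Big(\kappa^M+\frac1{\sqrt{I_{ctd}}}+\tilde L^{I_\mix-3}+\frac1{\sqrt{N_{\min}}}\Big).
\]
In particular, there is $C'$ such that, for $0<\epsilon\le\frac12$, any $M,I_\mix\ge C'\log\epsilon^{-1}$ and $I_{ctd}\ge C'\epsilon^{-2}$ give
\[
\E\norm{\bpi_M-\bpi^*}_1\le\epsilon+\cO\big(1/\sqrt{N_{\min}}\big).
\]
\end{thm}
\noindent\emph{Proof:} Appendix \ref{app:main}.

\medskip
The trajectory has $MI_{ctd}I_\mix$ steps, so $\cO(\epsilon^{-2}\log^2\epsilon^{-1})$ steps suffice, as in the original.

\section{Discussion}

A single agent of the GGR-S is not a Markov chain, and its state is correlated with its neighbor impact. The earlier proof tracks distributions, so it needs a mixing theorem for the first difficulty and conditional estimates for the second. With a coupling, a union bound handles both. All computations that need independence or stationarity are done on the copies, where these properties hold exactly.

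The argument also shows how little of the model is needed. Reachability serves only to bound the stationary masses from below. The network may be replaced by any freshly drawn weights in $[0,1]$ that have the same means and are independent within each row. We have not tried to optimize the constants.

\appendix

\section{Solution to MP-MFG with Inexact Evaluation}

Two laws $\nu,\nu'$ on a finite set have a \emph{maximal coupling} $(X,X')$, for which $\Prb(X\ne X')=\frac12\norm{\nu-\nu'}_1$. For vectors $g_x$ in a normed space, taking the expectation of $g_X-g_{X'}$ gives Dobrushin's inequality and its scalar case:
\begin{equation}\label{eq:dob}
\Big\lVert\sum_x(\nu_x-\nu'_x)g_x\Big\rVert\le\tfrac12\norm{\nu-\nu'}_1\max_{x,x'}\norm{g_x-g_{x'}},
\qquad|\langle\nu-\nu',y\rangle|\le\norm{\nu-\nu'}_1\rad(y).
\end{equation}

\subsection{Proofs for Lemmas \ref{lem:pop} and \ref{lem:ne}}\label{app:basic}

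\begin{proof}[Proof of Lemma \ref{lem:pop}]
Let $A=P_{\pi^k,z^k}$ and $A'=P_{\pi'^k,z'^k}$, and note that $\norm{z^k-z'^k}_1\le\norm{\bmu-\bmu'}_1$. By Assumption \ref{as:lip} and \eqref{eq:dob}, any two rows of $A$ are within distance $2\alpha$, and each row of $A-A'$ has norm at most $p_\mu\norm{\bmu-\bmu'}_1+\frac{p_a}2\norm{\bpi-\bpi'}_1$. By \eqref{eq:dob} again,
\[
\norm{(\mu^k-\mu'^k)A+\mu'^k(A-A')}_1\le(\alpha+p_\mu)\norm{\bmu-\bmu'}_1+\tfrac{p_a}2\norm{\bpi-\bpi'}_1 .
\]
Since $\alpha+p_\mu\le L_{pop}$, this is the first claim. Banach's theorem gives $\bmu_{\bpi}$, and the first claim applied to two fixed points gives the last.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ne}]
Drop the index $k$. The first claim is Bellman's optimality principle: if it failed at $s$, replacing $\pi^*(s)$ by a maximizer would increase the value at $s$, by monotonicity of the Bellman operator. Thus $V^*(s)=\max_u\{\langle u,q^*(s,\cdot)\rangle+h(u)\}$, and \eqref{eq:dob} gives
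\[
2\rad(V^*)\le\max_{s,s',a}|q^*(s,a)-q^*(s',a)|\le r_s+\gamma p_s\rad(V^*).
\]
So $\rad(V^*)\le v$. Varying the action instead gives $2\rad(q^*(s,\cdot))\le r_a+\gamma p_av=L_h$. Comparing $\pi^*(s)$ with $u_{\max}$,
\[
h_{\max}-h(\pi^*(s))\le\langle\pi^*(s)-u_{\max},q^*(s,\cdot)\rangle\le L_h,
\]
so $\pi^*(s)\in\cU$. It remains the maximizer after $\frac1{2\eta}\norm{u-\pi^*(s)}_2^2$ is subtracted. As $\bmu^*=\bmu_{\bpi^*}$, this says $\Gamma_\eta(\bpi^*)=\bpi^*$.
\end{proof}

\subsection{Proof for Proposition \ref{prop:pma} under Condition C(a)}\label{app:pma}

\begin{proof}
Since $\norm\cdot_2^2\ge\norm\cdot_1^2/|\cA|$, every PMA objective $f$ is strongly concave for $\norm\cdot_1$ with modulus $\rho'=\rho+1/(\eta|\cA|)$. Let $u$ maximize $f$ over $\cU$, and let $u'$ maximize $f+\langle\cdot,y\rangle$. Strong concavity at the two maximizers and \eqref{eq:dob} give
\[
\tfrac{\rho'}2\norm{u-u'}_1^2\le f(u)-f(u')\le\rad(y)\norm{u-u'}_1-\tfrac{\rho'}2\norm{u-u'}_1^2 .
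\]
Therefore
\begin{equation}\label{eq:tilt}
\norm{u-u'}_1\le\frac{\rad(y)}{\rho'},\qquad f(u)-f(u')\le\frac{\rad(y)^2}{2\rho'} .
\end{equation}
The first bound gives $\norm{\bpi_{m+1}-\Gamma_\eta(\bpi_m)}_1\le e_m/\rho'$. By Lemma \ref{lem:ne},
\[
\norm{\bpi_{m+1}-\bpi^*}_1\le L_\eta\norm{\bpi_m-\bpi^*}_1+e_m/\rho'.
\]
Iterate, starting from $\norm{\bpi_0-\bpi^*}_1\le2$.
\end{proof}

\section{Analysis of GGR-S Dynamics}

\subsection{Proof for Lemma \ref{lem:couple}}\label{app:couple}

\begin{proof}
Drop the subscript $\bpi$. Draw the states $\bar s^i_0\sim\mu^{k(i)}$ independently. At time $t$, first draw $W_t$ independently of everything so far. Then, independently for each agent $i$, with $k=k(i)$:
\begin{itemize}
\item draw $(a^i_t,\bar a^i_t)$ from a maximal coupling of $\pi^k(s^i_t)$ and $\pi^k(\bar s^i_t)$;
\item draw $(s^i_{t+1},\bar s^i_{t+1})$ from a maximal coupling of $P(\cdot|s^i_t,a^i_t,\tilde z^i_t)$ and $P(\cdot|\bar s^i_t,\bar a^i_t,z^k)$.
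\end{itemize}
The unbarred process has the law of the game. Given the joint past and $W_t$, the barred variables move independently, each by the kernel of its own stationary copy. So they are independent stationary copies. Actions agree whenever states do, so it suffices to study
\[
u_t=\max_i\Prb(s^i_t\ne\bar s^i_t).
\]

Fix $i$ and let $k=k(i)$. With $Y_j=W_t(i,j)\delta_{\bar s^j_t}-p_{kk(j)}\mu^{k(j)}$,
\[
\tilde z^i_t-z^k=\sum_jw_jW_t(i,j)\big(\delta_{s^j_t}-\delta_{\bar s^j_t}\big)+\sum_jw_jY_j .
\]
As $W_t$ is independent of the states at time $t$, the first sum has expected $1$-norm at most $2p_*u_t$. The $Y_j$ are independent, satisfy $\norm{Y_j}_2^2\le2$, and are centered for $j\ne i$. Every cross term contains a centered factor, so
\[
\E\Big\lVert\sum_jw_jY_j\Big\rVert_2^2\le2\sum_jw_j^2\le\frac2{KN_{\min}} .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:impact}
\E\norm{\tilde z^i_t-z^k}_1\le2p_*u_t+\sigma .
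\end{equation}
The coupling of the next states is maximal, so Assumption \ref{as:lip} and $p_\mu<1$ give
\[
u_{t+1}\le\tfrac12(p_s+p_a)u_t+\tfrac12p_\mu(2p_*u_t+\sigma)\le\tilde Lu_t+\tfrac\sigma2 .
\]
Hence $u_t\le\tilde L^t+\sigma/(2(1-\tilde L))\le\varepsilon_t-\sigma/2$. Together with \eqref{eq:impact}, this proves both claims.
\end{proof}

\subsection{Proof for Corollary \ref{cor:mass}}\label{app:mass}

\begin{proof}
In the fully connected game, $\Prb(s^i_t=s)\ge\delta_\mix$ for every $t\ge T_\mix$: condition on the states at time $t-T_\mix$ and use Assumption \ref{as:reach}. By Lemma \ref{lem:couple}, $\mu^{k(i)}_{\bpi}(s)=\Prb(\bar s^i_t=s)\ge\delta_\mix-\varepsilon_t$. As $t\to\infty$, the right side tends to $\delta_\mix-\sigma/(1-\tilde L)\ge\delta'_\mix$.
\end{proof}

\section{Learning GGR-S}

\subsection{Proof for Proposition \ref{prop:ctd}}\label{app:ctd}

\begin{proof}
Fix $k$. Write $Q=Q^k_{\bpi}$, $z=z^k_{\bpi}$, $\tilde F=\tilde F^{\pi^k}$, $\tilde Q_n=\tilde Q^k_n$ and $D_n=\tilde Q_n-Q$.

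Since $\lambda\le1$, we have $3/\lambda^2\le\tau_0\le16/\lambda^2$, and so $0<\beta_n<1$. Each update therefore replaces one entry by a convex combination of itself and $r+h(\pi^k(s))+\gamma\tilde Q_n(s',a')$. By induction, both numbers lie in $[0,Q_{\max}]$. In particular $\norm{\tilde F(\tilde Q_n,\omega)}_2\le Q_{\max}$ for every observation $\omega$.

Let $\E_n$ denote expectation given the history before block $n$, which fixes $\tilde Q_n$ and the block's initial states. Apply Lemma \ref{lem:couple} to this block alone. Let $\omega$ be the recorded observation, and let
\[
\bar\omega=\big(X,R(X,z),X'\big),\qquad X=(\bar s_T,\bar a_T),\quad X'=(\bar s_{T+1},\bar a_{T+1}),
\]
be the observation of the agent's copy. With probability at least $1-2\varepsilon_T$, the two observations have the same states and actions. In that case their rewards differ by at most $r_\mu\norm{\tilde z^i_T-z}_1$. Hence
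\begin{equation}\label{eq:bias}
\E_n\norm{\tilde F(\tilde Q_n,\omega)-\tilde F(\tilde Q_n,\bar\omega)}_2\le2Q_{\max}\cdot2\varepsilon_T+r_\mu\cdot2\varepsilon_T=b .
\end{equation}

The Bellman equation \eqref{eq:bellman} gives $\E_n\tilde F(Q,\bar\omega)=0$. The pairs $X$ and $X'$ have the same law, whose masses are at least $\delta'_\mix\zeta$ by Corollary \ref{cor:mass}. By Cauchy--Schwarz,
\begin{equation}\label{eq:drift}
\E_n\langle\tilde F(\tilde Q_n,\bar\omega),D_n\rangle
=\E_n\big[D_n(X)^2-\gamma D_n(X)D_n(X')\big]
\ge(1-\gamma)\E_n\big[D_n(X)^2\big]\ge\lambda\norm{D_n}_2^2 .
\end{equation}

Now expand the square of $D_{n+1}=D_n-\beta_n\tilde F(\tilde Q_n,\omega)$ and use \eqref{eq:bias} and \eqref{eq:drift}:
\begin{align*}
\E_n\norm{D_{n+1}}_2^2&\le(1-2\lambda\beta_n)\norm{D_n}_2^2+2\beta_nb\norm{D_n}_2+\beta_n^2Q_{\max}^2\\
&\le(1-\lambda\beta_n)\norm{D_n}_2^2+\beta_nb^2/\lambda+\beta_n^2Q_{\max}^2 .
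\end{align*}
With $x_n=\E\norm{D_n}_2^2-b^2/\lambda^2$ and $H=16|\cS||\cA|Q_{\max}^2/\lambda^2$, this yields
\[
x_{n+1}\le(1-2/\tau_n)x_n+H/\tau_n^2 .
\]
We have $x_0\le|\cS||\cA|Q_{\max}^2\le H/\tau_0$. If $x_n\le H/\tau_n$, then $x_{n+1}\le H(\tau_n-1)/\tau_n^2\le H/\tau_{n+1}$. So $x_n\le H/\tau_n\le H/n$ for all $n\ge1$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
If $\delta'_\mix<\delta_\mix/4$, then $N_{\min}$ is bounded by a constant of the model, and the claim follows from $\norm{\bpi_M-\bpi^*}_1\le2$. So assume $\lambda\ge(1-\gamma)\zeta\delta_\mix/4$.

By Assumption \ref{as:zeta} and the bound $0\le\tilde Q^k_n\le Q_{\max}$, every $\bpi_m$ has entries at least $\zeta$. Let $\hat Q^k_m$ be the final CTD iterate of round $m$. Proposition \ref{prop:ctd}, applied conditionally on the history before that round, gives
\[
\E e_m\le\Big(\sum_k\E\norm{\hat Q^k_m-Q^k_{\bpi_m}}_2^2\Big)^{1/2}
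\le\bar e:=\frac{\sqrt K}\lambda\bigg(4Q_{\max}\sqrt{\frac{|\cS||\cA|}{I_{ctd}}}+(4Q_{\max}+2r_\mu)\varepsilon_T\bigg).
\]
Taking expectations in Proposition \ref{prop:pma},
\[
\E\norm{\bpi_M-\bpi^*}_1\le C_0\Big(\kappa^M+\frac{\bar e}{1-\kappa}\Big).
\]
Since $\varepsilon_T=\tilde L^{I_\mix-3}+\cO(1/\sqrt{N_{\min}})$, the theorem follows.
\end{proof}

\section{The Closed-Form Contraction Constant}

The proof under Condition C(a) is now complete. This section treats Condition C(b).

\subsection{Proof for Proposition \ref{prop:pma} under Condition C(b)}\label{app:closed}

Values depend on $h(\pi(s))$, and (b) contains no Lipschitz constant for $h$. We therefore track an optimality gap along with the distance to $\bpi^*$.

\begin{proof}
For a profile $\bpi$ with values in $\cU$, let
\[
g^k(s)=V^{*,k}(s)-\langle\pi^k(s),q^{*,k}(s,\cdot)\rangle-h(\pi^k(s)),\qquad
G=\max_{k,s}g^k(s),\qquad d=\norm{\bpi-\bpi^*}_1 .
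\]
Lemma \ref{lem:ne} and the definition of $\cU$ give $0\le g^k\le2L_h$. Put
\[
c=r_\mu+\gamma p_\mu v,\qquad\theta=\frac\gamma{4-2\gamma},\qquad B=(1+2\theta)c\ell+\frac1{2\eta},\qquad\Phi(\bpi)=Bd+\theta G .
\]
Then $Bd\le\Phi(\bpi)\le\bar\Phi:=2B+2\theta L_h$.

\emph{Values.} Drop $k$, and let $z,q,V$ correspond to $(\bpi,\bmu_{\bpi})$. By \eqref{eq:bellman},
\begin{align*}
(q-q^*)(s,a)&=\xi(s,a)+\gamma\langle P(\cdot|s,a,z),V-V^*\rangle,\\
(V-V^*)(s)&=\langle\pi(s),(q-q^*)(s,\cdot)\rangle-g(s),
\end{align*}
where $\xi(s,a)=R(s,a,z)-R(s,a,z^*)+\gamma\langle P(\cdot|s,a,z)-P(\cdot|s,a,z^*),V^*\rangle$. Lemmas \ref{lem:pop} and \ref{lem:ne} give $|\xi|\le c\ell d$. So, by \eqref{eq:dob},
\begin{align*}
\rad(V-V^*)&\le c\ell d+\gamma\alpha\rad(V-V^*)+G/2,\\
\rad\big((q-q^*)(s,\cdot)\big)&\le c\ell d+\tfrac12\gamma p_a\rad(V-V^*).
\end{align*}
Assumption \ref{as:pop} implies $p_a\le1$ and $1-\alpha\ge p_a/2$. Hence $1-\gamma\alpha\ge p_a(1-\gamma/2)$, that is, $\gamma p_a/(1-\gamma\alpha)\le4\theta$. Combining the two inequalities,
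\begin{equation}\label{eq:q}
\rad\big((q-q^*)(s,\cdot)\big)\le(1+2\theta)c\ell d+\theta G .
\end{equation}

\emph{One update.} Let $m\ge1$, so that $\bpi_m$ has values in $\cU$, and write $\Phi_m=\Phi(\bpi_m)$. The vector $\pi^*(s)$ maximizes
\[
f(u)=\langle u,q^*(s,\cdot)\rangle+h(u)-\tfrac1{2\eta}\norm{u-\pi^*(s)}_2^2
\]
over $\cU$, while $\pi_{m+1}(s)$ maximizes $f+\langle\cdot,y\rangle$ with $y=(\hat Q_m-q^*)(s,\cdot)+(\pi_m(s)-\pi^*(s))/\eta$. By \eqref{eq:q}, $\rad(y)\le\Phi_m+e_m$. The gap $g(s)$ of $\pi_{m+1}$ is at most $f(\pi^*(s))-f(\pi_{m+1}(s))$. So the two bounds in \eqref{eq:tilt} give
\[
\Phi_{m+1}\le\frac B{\rho'}(\Phi_m+e_m)+\frac\theta{2\rho'}(\Phi_m+e_m)^2\le\kappa\Phi_m+C_1e_m,
\qquad\kappa:=\frac{(1+\theta)B+\theta^2L_h}{\rho'},
\]
for a constant $C_1$. Here we used $(\Phi_m+e_m)^2\le\bar\Phi\Phi_m+(2\bar\Phi+Q_{\max})e_m$. Iterating from $\Phi_1\le\bar\Phi$ proves the proposition, provided that $\kappa<1$.

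\emph{The constant.} We have $v\le\Lambda/2$, $\theta\le\gamma/2$, and $(1+\theta)(1+2\theta)\le(1-\gamma/2)^{-2}\le(1-\gamma)^{-1}$. Therefore
\begin{equation}\label{eq:const}
(1+\theta)(1+2\theta)c\le L_{q,\mu},\qquad\theta^2L_h\le L_{q,\pi}.
\end{equation}
With $\Theta=L_{q,\pi}+\ell L_{q,\mu}$, this gives $\kappa\le(\eta\Theta+\frac34)/(\eta\rho')$. Since $1/(2\sqrt{|\cA|})\le|\cA|^{-1}+\frac14$, the left side of (b) is at least $(1+\eta\Theta)/(\eta\rho'+\frac14)$. So (b) forces $\eta\Theta+\frac34<\eta\rho'$, and $\kappa<1$.
\end{proof}

\subsection{The Uncorrected Formula}\label{app:printed}

The constant of \citet{Huo} equals $L_{q,\mu}^\circ=(r_\mu+\gamma^2p_\mu\Lambda/2)/(1-\gamma)$. It leaves out the effect of the impact on the first transition in \eqref{eq:bellman}. If $\gamma\ge3/4$, then
\[
(1+\theta)(1+2\theta)c\le3c\le\frac{\gamma c}{1-\gamma}\le L^\circ_{q,\mu}.
\]
So \eqref{eq:const}, and with it Theorem \ref{thm:main}, holds with $L^\circ_{q,\mu}$ as well.

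For small $\gamma$ the uncorrected formula is not sufficient. Take $K=1$, $p_{11}=1$, $\cA=\{\pm1\}$ and states $(x,y)\in\{\pm1\}^2$. With $m(z)=\sum_{x,y}x\,z(x,y)$, let
\[
R\big((x,y),a,z\big)=\frac{1+y}2,\qquad
P\big((x',y')\,|\,s,a,z\big)=\frac14+\frac a{16}\big(x'+y'm(z)\big).
\]
Let $\gamma=1/40$, $\rho=\gamma/64$ and $\eta=2/\rho$. Let $h$ be $\rho$ times the entropy, and let $\pi_0$ be uniform.

Assumptions \ref{as:lip} and \ref{as:pop} hold with $p_s=r_a=r_\mu=0$, $r_s=1$, $p_a=\frac12$ and $p_\mu=\frac14$. Assumption \ref{as:zeta} holds because $\cU=\Delta(\cA)$ and every PMA output $u$ satisfies $\rho|\log(u(1)/u(-1))|\le Q_{\max}+2/\eta$. Assumption \ref{as:reach} holds because $P\ge\frac18$. Moreover $\ell=1$, $\Lambda=161/159$, and $L_{q,\pi}=L^\circ_{q,\mu}=\gamma^2\Lambda/(8(1-\gamma))$. The uncorrected formula is thus at most $\frac12+\frac{16}{39}\Lambda<1$.

Now consider a state-independent policy with mean action $t$. Its stable population has $m(z)=t/4$, and $q(s,a)$ equals $\gamma at/32$ plus a term that does not depend on $a$. The maximizer of $\langle u,q(s,\cdot)\rangle+h(u)$ has mean action $\tanh(2t)$. Each of the three solutions of $t=\tanh(2t)$ therefore gives an NE. By Lemma \ref{lem:ne}, $\Gamma_\eta$ has three distinct fixed points, so the uncorrected formula is not a Lipschitz constant for it. Nor can the conclusion of Theorem \ref{thm:main} hold for two different profiles $\bpi^*$.

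\end{document}
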